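\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A short proof of the CLT for the resolvent traces of the spherical tensor model of sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let
$$M_n=\sum_{\al=1}^m\tau_\al(\x_\al\otimes\y_\al)(\x_\al\otimes\y_\al)^T,$$
where the vectors $\x_\al,\y_\al$ are independent and uniform on $S^{n-1}$, and the weights $\tau_\al\ge0$ are uniformly bounded and have a limiting distribution. We give a short, self-contained proof that the centered trace of $(M_n-z)^{-1}$ is asymptotically Gaussian as $m/n^2\to c>0$. This theorem is due to Dembczak-Ko{\l}odziejczyk \cite{DK}. Our proof covers every non-real $z$ and needs no rate of convergence for the distribution of the weights. It also corrects one term of the covariance in \cite{DK} when the limiting distribution is not a point mass.
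\end{abstract}

\section{Introduction: Model and Main Results}

For $n\ge2$ and $m=m(n)$, let $\x_1,\y_1,\dots,\x_m,\y_m$ be independent random vectors, each uniform on $S^{n-1}$, and let $\tau_1,\dots,\tau_m\ge0$ be non-random weights, which may depend on $n$. We study the $n^2\times n^2$ matrix
\begin{equation}\label{M}
M_n=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^T,\qquad Y_\al=\x_\al\otimes\y_\al,
\end{equation}
through the trace of its resolvent, $\gamma_n(z)=\Tr(M_n-z)^{-1}$. Suppose that $m/n^2\to c>0$ and that $\sigma_n=m^{-1}\sum_\al\delta_{\tau_\al}$ tends weakly to a probability measure $\sigma$. The Marchenko--Pastur equation
\begin{equation}\label{MP}
zf(z)=-1+c-c\int\frac{d\sigma(\tau)}{1+\tau f(z)}
\end{equation}
has exactly one solution that is analytic in $\C\setminus\R$ and satisfies $\Im f(z)\Im z\ge0$, and $n^{-2}\gamma_n$ converges to this solution (see \cite{MP} and \cite[Theorem 1.2]{Ly}).

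Lytova \cite{Ly} proved a central limit theorem (CLT) on the scale $\sqrt n$ for a wide class of laws of $\x_\al,\y_\al$. For the sphere the limiting variance on that scale is zero. Dembczak-Ko{\l}odziejczyk and Lytova \cite{DKL} showed that for the sphere and unit weights the variance of $\gamma_n$ is bounded, and computed the limiting covariance. The CLT for $\gamma_n$ with general weights is Theorem 1.1 of \cite{DK}. The aim of this note is to prove that theorem more simply. Our assumption is the following.

\medskip\noindent
\textbf{Condition A.} (i) There is $T<\infty$ such that $0\le\tau_\al\le T$ for all $\al$ and $n$.

(ii) The measures $\sigma_n$ tend weakly to $\sigma$.
\medskip

Put $\Delta f=f(z_1)-f(z_2)$ and $\Delta z=z_1-z_2$, with $\Delta f/\Delta z=f'(z_1)$ if $z_1=z_2$, and let
\begin{equation}\label{a}
a(z_1,z_2)=c\int\frac{\tau^2f(z_1)f(z_2)\,d\sigma(\tau)}{(1+\tau f(z_1))(1+\tau f(z_2))}.
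\end{equation}

\begin{thm}\label{main}
Let $M_n$ be given by \eqref{M}, assume Condition A, and let $n\to\infty$ with $m/n^2\to c>0$. Then for every $z\in\C\setminus\R$ the real and imaginary parts of $\gamma_n^\circ(z)=\gamma_n(z)-\E\gamma_n(z)$ converge jointly in distribution to a centered Gaussian vector with covariance matrix
\begin{equation}\label{Sigma}
\Sigma=\frac14\begin{pmatrix}
2C(z,\bar z)+C(z,z)+C(\bar z,\bar z)&-i\big(C(z,z)-C(\bar z,\bar z)\big)\\
-i\big(C(z,z)-C(\bar z,\bar z)\big)&2C(z,\bar z)-C(z,z)-C(\bar z,\bar z)
\end{pmatrix},
\end{equation}
where
\begin{equation}\label{C}
C(z_1,z_2)=\frac{\partial^2}{\partial z_1\partial z_2}\Big(2\log\frac{\Delta f}{\Delta z}+2f(z_1)f(z_2)\frac{\Delta z}{\Delta f}+3a(z_1,z_2)^2\Big).
\end{equation}
Moreover, the values of $\gamma_n^\circ$ at finitely many non-real points have a jointly Gaussian limit, and $\E\gamma_n^\circ(z_1)\gamma_n^\circ(z_2)\to C(z_1,z_2)$.
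\end{thm}

\begin{rem}
(i) In \cite{DK} it is also assumed that $\Im z$ is large and that $\sigma_n\to\sigma$ in total variation at the rate $n^{-2}$.

(ii) In place of $3a^2$, the formula printed in \cite{DK} has
$$3c^2\int\frac{\tau^4f^2(z_1)f^2(z_2)\,d\sigma(\tau)}{(1+\tau f(z_1))^2(1+\tau f(z_2))^2},$$
with the square inside the integral. The two expressions agree when $\sigma$ is a point mass. The printed one cannot be right in general. Indeed, take $m$ unit weights and append $m$ zero weights. This replaces $(c,\delta_1)$ by $(2c,(\delta_0+\delta_1)/2)$ and leaves $M_n$, $f$ and $a$ unchanged. But it doubles the printed term, whose mixed derivative is asymptotic to $12c^2(z_1z_2)^{-3}$ at infinity.
\end{rem}

The difficulty of the theorem lies in the quadratic form $(GY,Y)$, where $G$ is the resolvent and $Y$ is an independent copy of $Y_1$. In \cite{DKL,DK} its variance is found by averaging over $Y$. This produces terms of order $n^{-1}$ whose sum is of order $n^{-2}$. To see the cancellation and evaluate what remains, those papers derive asymptotics for $\E\gamma_n$ and for two contractions of $G\otimes G$ by a bootstrap. They then need separate estimates for the higher moments and for the variance of the conditional variance.

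We fix $Y$ and use the randomness of $G$ instead. By symmetry $\E G$ is a scalar matrix, so the conditional mean of $(GY,Y)$ does not depend on the unit vector $Y$. The usual martingale bound for bilinear forms of a resolvent (see, e.g., \cite{BMP,HLNV}) then gives the right order for all moments at once, with nothing to cancel (Lemma \ref{iso}). Next, a single use of the resolvent identity gives both the limit and the concentration of the conditional covariance (Lemma \ref{cov}). These lemmas are proved in Section 2. In Section 3 we finish with a differential equation for the characteristic function, a device from \cite{PS,Sh} that is also used in \cite{Ly,DK}. Beyond textbook facts, we rely only on Burkholder's inequality and on the uniqueness of the solution of \eqref{MP}.

\section{Notations and preliminary results}

The assumptions of Theorem \ref{main} are in force from now on. We write $(u,v)=u^Tv$, without complex conjugation, $|u|$ for the Euclidean norm, $\|H\|_{HS}$ for the Hilbert--Schmidt norm, $\|\xi\|_p=(\E|\xi|^p)^{1/p}$ and $\xi^\circ=\xi-\E\xi$. Let $Y=\x\otimes\y$ be a copy of $Y_1$ independent of all the $Y_\al$. Averaging over $Y$ alone, or over $Y_\al$ alone, is denoted by $\E_Y$ or $\E_\al$. The sign $\lesssim$ hides a constant independent of $n$.

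For a random variable or vector, $\xi=\OO(r_n)$ means that $\|\xi\|_p\lesssim r_n$ for \emph{each} fixed $p<\infty$, uniformly in $\al$ and in spectral parameters from compact subsets of $\C\setminus\R$. Such bounds can be multiplied, by H\"older's inequality, and they survive conditional expectations. If $\xi$ is analytic in $z$, they also survive differentiation, by Cauchy's formula. We write $\xi=o(r_n)$ if $\|\xi\|_2/r_n\to0$ uniformly in $\al$, for fixed spectral parameters.

We begin with the moments of $Y$. Identify $u\in\C^n\otimes\C^n$ with the $n\times n$ matrix $U$ of its coordinates, so that $(u,Y)=\x^TU\y$ and $|u|=\|U\|_{HS}$. Recall that $\E YY^T=n^{-2}I$ and
\begin{equation}\label{sphere}
\E x_ix_jx_kx_l=\frac{\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{n(n+2)}.
\end{equation}

\begin{lem}\label{mom}
The following hold for non-random complex vectors $u,u_0,\dots,u_3$ and matrices $H$.

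(i) $\|(u,Y)\|_p\lesssim n^{-1}|u|$ and $\|HY\|_p\lesssim n^{-1}\|H\|_{HS}$ for each $p\ge2$.

(ii) If $\Tr H=0$, then $\E|(HY,Y)|^2\le2n^{-3}\|H\|_{HS}^2$.

(iii) With the sum taken over the six permutations $(i,j,k)$ of $(1,2,3)$,
$$n^2(n+2)^2\,\E\prod_{l=0}^3(u_l,Y)=\sum_{(i,j,k)}\Big[\tfrac12(u_0,u_i)(u_j,u_k)+\Tr U_0U_i^TU_jU_k^T\Big].$$
\end{lem}

\begin{proof}
(i) On the sphere, $\|(v,\x)\|_p\lesssim n^{-1/2}|v|$. Apply this to the rows of $U$ and use Minkowski's inequality in $L^{p/2}$ to get $\|U\y\|_p\lesssim n^{-1/2}|u|$. Together these two bounds give the claim for $(u,Y)=(\x,U\y)$. Applying that claim to the rows of $H$ in the same way gives the bound for $HY$.

(ii) By \eqref{sphere}, the map $\mathcal L(B)=\E(B\x,\x)\x\x^T$ on $n\times n$ matrices equals $(B+B^T+I\Tr B)/(n(n+2))$. It is self-adjoint, with eigenvalue $1/n$ on $I$ and eigenvalues $0$ and $2/(n(n+2))$ on traceless matrices. So the eigenvalues of $\mathcal L\otimes\mathcal L$ on the orthogonal complement of $I\otimes I$ are at most $2n^{-3}$. The quadratic form of $\mathcal L\otimes\mathcal L$ at $H$ is $\E|(HY,Y)|^2$.

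(iii) Use \eqref{sphere} for $\x$ and for $\y$. The three pairs of equal pairings give the products of scalar products. The six pairs of different pairings give the traces.
\end{proof}

Let $G=(M_n-z)^{-1}$ and $f_n=n^{-2}\E\gamma_n$. A superscript $\al$ on a random quantity means that $M_n$ is replaced by $M_n-\tau_\al Y_\al Y_\al^T$ in its definition; the result does not depend on $Y_\al$. Put
$$A_\al=1+\tau_\al(G^\al Y_\al,Y_\al),\qquad \beta_\al=\frac{\tau_\al}{A_\al},\qquad h_\al=\frac1{1+\tau_\al f_n}.$$
If $s(z)$ is the Stieltjes transform of a probability measure on $[0,\infty)$, then $\Im(zs(z))\Im z\ge0$, and hence
\begin{equation}\label{low}
|1+\tau s(z)|\ge|\Im z|/|z|,\qquad\tau\ge0.
\end{equation}
Thus $A_\al^{-1}$, $\beta_\al$ and $h_\al$ are bounded by non-random constants, as are the operator norms of $G$ and $G^\al$. The formula for a rank one perturbation gives
\begin{equation}\label{rank}
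G-G^\al=-\beta_\al G^\al Y_\al Y_\al^TG^\al,\quad
\tau_\al GY_\al=\beta_\al G^\al Y_\al,\quad
\gamma_n-\gamma_n^\al=-\frac{A_\al'}{A_\al},
\end{equation}
where the prime denotes the derivative in $z$. Since $zG=GM_n-I$, we also have
\begin{equation}\label{res}
zG=-I+\sum_\al\beta_\al G^\al Y_\al Y_\al^T,\qquad z\gamma_n=m-n^2-\sum_\al A_\al^{-1}.
\end{equation}

Burkholder's inequality \cite{Bu} states that $\|\sum d_\al\|_p\lesssim\|(\sum|d_\al|^2)^{1/2}\|_p$ for martingale differences $d_\al$ and $p\ge2$, with a constant depending only on $p$. Let $\xi$ be a function of $Y_1,\dots,Y_m$, and let $\xi^\al$ be any such function that does not depend on $Y_\al$. The $\al$th difference of the Doob martingale is the same for $\xi$ as for $\xi-\xi^\al$. With Minkowski's inequality this gives
\begin{equation}\label{Burk}
\|\xi^\circ\|_p^2\lesssim\sum_\al\|\xi-\xi^\al\|_p^2.
\end{equation}

\begin{lem}\label{iso}
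(i) Uniformly in non-random unit vectors $v,w\in\R^{n^2}$,
$$(Gv,w)=f_n(z)\,(v,w)+\OO(n^{-1}),\qquad (G^\al v,w)=f_n(z)\,(v,w)+\OO(n^{-1}).$$
By conditioning, this extends to random unit vectors independent of the resolvent in question.

(ii) $(\gamma_n-\gamma_n^\al)^\circ=\OO(n^{-1})$ and $\gamma_n^\circ=\OO(1)$.

(iii) $f_n\to f$ uniformly on compact subsets of $\C\setminus\R$.
\end{lem}

\begin{proof}
(i) The law of $M_n$ is invariant under conjugation by $O_1\otimes O_2$ for orthogonal $O_1,O_2$. Diagonal sign matrices show that $\E G$ is diagonal, and permutation matrices show that its diagonal is constant. So $\E G=f_nI$. By \eqref{rank} and Lemma \ref{mom}(i),
\begin{equation}\label{step}
((G-G^\al)v,w)=-\beta_\al(G^\al v,Y_\al)(G^\al w,Y_\al)=\OO(n^{-2}).
\end{equation}
Since $m\lesssim n^2$, \eqref{Burk} gives the claim for $G$. Then \eqref{step} gives it for $G^\al$.

(ii) By (i),
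\begin{equation}\label{A}
A_\al=1+\tau_\al f_n+\OO(n^{-1}).
\end{equation}
Hence $\gamma_n-\gamma_n^\al=-\tau_\al h_\al f_n'+\OO(n^{-1})$, and the main term is not random. This proves the first claim. The second follows from \eqref{Burk} with $\xi=\gamma_n^\circ$ and $\xi^\al=(\gamma_n^\al)^\circ$.

(iii) By \eqref{res} and \eqref{A}, $zf_n=-1+m/n^2-n^{-2}\sum_\al h_\al+\OO(n^{-1})$. The functions $f_n$ form a normal family. In view of \eqref{low}, each limit point solves \eqref{MP} in the stated class, and so equals $f$.
\end{proof}

We record some consequences of \eqref{MP}. The function $f$ has no zeros, since at a zero the equation would read $0=-1$. Dividing \eqref{MP} by $f$, and differentiating \eqref{MP}, we get respectively
\begin{equation}\label{id}
c\int\frac{\tau\,d\sigma(\tau)}{1+\tau f}=z+\frac1f,\qquad
f'\cdot\Big(c\int\frac{\tau\,d\sigma(\tau)}{(1+\tau f)^2}-z\Big)=f.
\end{equation}
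Subtracting the first identity at $z_2$ from the same identity at $z_1$ gives $(1-a)\Delta f/\Delta z=f(z_1)f(z_2)$. In particular $f'$, $1-a$ and $\Delta f/\Delta z$ do not vanish. Define
$$K(z_1,z_2)=a\Big(2\frac{\Delta f}{\Delta z}+6f(z_1)f(z_2)\Big)=f(z_1)f(z_2)\Big(\frac{2a}{1-a}+6a\Big).$$
Then \eqref{C} becomes
\begin{align}
C(z_1,z_2)&=\partial_{z_1}\partial_{z_2}\big(-2\log(1-a)-2a+3a^2\big)
=\partial_{z_2}\frac{K\,\partial_{z_1}a}{f(z_1)f(z_2)}\notag\\
&=\frac{f'(z_1)}{f(z_1)}\int\frac{c\tau^2}{(1+\tau f(z_1))^2}\,\partial_{z_2}\frac{K(z_1,z_2)}{1+\tau f(z_2)}\,d\sigma(\tau).\label{CK}
\end{align}

We now identify $K$ as the limiting conditional covariance of the quadratic forms. Put
$$q(z)=(1-\E_Y)(G(z)Y,Y),\qquad Q(z_1,z_2)=n^2\,\E_Y\,q(z_1)q(z_2).$$
Lemma \ref{iso}(i) and \eqref{step} give $q=\OO(n^{-1})$ and $q-q^\al=\OO(n^{-2})$. Therefore
\begin{equation}\label{Q}
Q=\OO(1),\qquad Q-Q^\al=\OO(n^{-1}).
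\end{equation}

\begin{lem}\label{cov}
For all $z_1,z_2\in\C\setminus\R$ we have $Q=K+o(1)$ and $\partial_{z_2}Q=\partial_{z_2}K+o(1)$. The same holds for $Q^\al$.
\end{lem}

\begin{proof}
It is enough to prove $Q=K+o(1)$ for $z_1\ne z_2$. The other claims then follow from \eqref{Q}, Cauchy's formula in $z_2$ on a small circle not passing through $z_1$, and dominated convergence.

Introduce the symmetric matrix
$$W=n^2\,\E_Y\,q(z_2)YY^T.$$
We have $Q=\Tr G(z_1)W$. Also $\Tr W=0$, because $|Y|=1$. By the Cauchy--Schwarz inequality and Lemma \ref{mom}(ii),
$$\|W\|_{HS}^2=n^2\,\E_Y\,q(z_2)(\overline WY,Y)\le\big(2n\,\E_Y|q(z_2)|^2\big)^{1/2}\|W\|_{HS}.$$
So $\|W\|_{HS}=\OO(n^{-1/2})$. The same holds for $W^\al$, and Lemma \ref{mom}(i) gives
\begin{equation}\label{WY}
W^\al Y_\al=\OO(n^{-3/2}).
\end{equation}

Write $u_j=G^\al(z_j)Y_\al$ for $j=1,2$, suppressing the index $\al$. Multiplying the first identity in \eqref{res} by $W$ and taking the trace, we get $z_1Q=\sum_\al\beta_\al(z_1)(WY_\al,u_1)$. By \eqref{rank}, $q(z_2)=q^\al(z_2)-\beta_\al(z_2)(1-\E_Y)(u_2,Y)^2$. This yields the exact identity
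\begin{equation}\label{key}
z_1Q=\sum_\al\beta_\al(z_1)(W^\al Y_\al,u_1)-\frac1{n^2}\sum_\al\beta_\al(z_1)\beta_\al(z_2)R_\al,
\end{equation}
where
$$R_\al=n^4\,\E_Y\big[(Y_\al,Y)(u_1,Y)(u_2,Y)^2\big]-(Y_\al,u_1)(u_2,u_2).$$
In both sums we use $\beta_\al=\tau_\al h_\al+\OO(n^{-1})$, which follows from \eqref{A}.

Consider the second sum. Lemma \ref{mom}(iii) with $U_0=\x_\al\y_\al^T$ and $u_3=u_2$ gives
$$R_\al=2(Y_\al,u_2)(u_1,u_2)+\sum_{(i,j,k)}(U_i\y_\al)^TU_j(U_k^T\x_\al)+\OO(n^{-1}).$$
All factors here are bounded, and Lemma \ref{iso} evaluates each of them. First, $\x_\al^TU_j\y_\al=(Y_\al,u_j)=f(z_j)+o(1)$. Next, $(u_1,u_2)=\Delta f/\Delta z+o(1)$, because $G^\al(z_1)G^\al(z_2)=(G^\al(z_1)-G^\al(z_2))/\Delta z$. Finally, if $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis, the $l$th coordinate of $U_j\y_\al$ is
$$(G^\al(z_j)Y_\al,\mathbf e_l\otimes\y_\al)=f_n(z_j)(\x_\al,\mathbf e_l)+\OO(n^{-1}).$$
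So $U_j\y_\al=f_n(z_j)\x_\al+\OO(n^{-1/2})$, and likewise $U_j^T\x_\al=f_n(z_j)\y_\al+\OO(n^{-1/2})$. Altogether,
$$R_\al=2f(z_2)\frac{\Delta f}{\Delta z}+6f(z_1)f(z_2)^2+o(1).$$
By \eqref{a}, the second sum in \eqref{key}, including the factor $n^{-2}$, equals $K/f(z_1)+o(1)$.

For the first sum, put $D_\al=\tau_\al h_\al(z_1)(1-\E_\al)(W^\al Y_\al,u_1)$, and note that $\E_\al(W^\al Y_\al,u_1)=n^{-2}Q^\al$. By \eqref{Q} and \eqref{WY}, $D_\al=\OO(n^{-3/2})$ and the first sum equals
$$\sum_\al D_\al+\frac Q{n^2}\sum_\al\tau_\al h_\al(z_1)+\OO(n^{-1/2}).$$
The coefficient of $Q$ tends to $z_1+1/f(z_1)$, by \eqref{id}. Thus \eqref{key} reduces to
$$Q-K=-f(z_1)\sum_\al D_\al+o(1).$$
Multiply this by $\overline{Q-K}=\OO(1)$ and take the expectation. Since $\E_\al D_\al=0$ and $Q^\al-K$ does not depend on $Y_\al$, we obtain
$$\E|Q-K|^2=-f(z_1)\sum_\al\E D_\al\overline{(Q-Q^\al)}+o(1)=\OO(mn^{-5/2})+o(1),$$
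which tends to zero.
\end{proof}

\section{Proof of Theorem \ref{main}}

We first write $\gamma_n^\circ$, like $Q-K$ above, as a sum of terms annihilated by the $\E_\al$. Let $\ep_\al=(1-\E_\al)(G^\al Y_\al,Y_\al)$. Then $\ep_\al=\OO(n^{-1})$ and
\begin{equation}\label{eps}
\E_\al\ep_\al=0,\qquad\E_\al\,\ep_\al(z_1)\ep_\al(z_2)=n^{-2}Q^\al(z_1,z_2).
\end{equation}
We have $A_\al=h_\al^{-1}+\tau_\al\ep_\al+\tau_\al n^{-2}(\gamma_n^\al-\E\gamma_n)$. The last term is $\OO(n^{-2})$, by \eqref{rank} and Lemma \ref{iso}(ii). Expanding $A_\al^{-1}$ and $A_\al'/A_\al$, and using \eqref{low} for the remainders, we get
\begin{gather}
A_\al^{-1}=h_\al-\tau_\al h_\al^2\big(\ep_\al+n^{-2}(\gamma_n^\al-\E\gamma_n)\big)+\tau_\al^2h_\al^3\ep_\al^2+\OO(n^{-3}),\label{inv}\\
(\gamma_n-\gamma_n^\al)^\circ=-\tau_\al(h_\al\ep_\al)'+\OO(n^{-2}).\label{inc}
\end{gather}
By \eqref{inv},
\begin{equation}\label{X}
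X_\al:=(1-\E_\al)A_\al^{-1}=-\tau_\al h_\al^2\ep_\al+\OO(n^{-2}).
\end{equation}
By \eqref{eps} and Lemma \ref{cov}, $(\E_\al\ep_\al^2)^\circ=o(n^{-2})$. So \eqref{inv} and Lemma \ref{iso}(ii) also give
$$(A_\al^{-1})^\circ=X_\al+(\E_\al A_\al^{-1})^\circ=X_\al-n^{-2}\tau_\al h_\al^2\gamma_n^\circ+o(n^{-2}).$$
By \eqref{res}, the left-hand sides sum to $-z\gamma_n^\circ$. Using the second identity in \eqref{id}, we arrive at
\begin{equation}\label{lin}
\gamma_n^\circ(z)=\frac{f'(z)}{f(z)}\sum_\al X_\al(z)+o(1).
\end{equation}

Now let $F$ be a real linear combination of the real and imaginary parts of $\gamma_n^\circ$ at finitely many non-real points. Since $\overline{\gamma_n(z)}=\gamma_n(\bar z)$, we can write $F=\sum_js_j\gamma_n^\circ(z_j)$, where the terms come in conjugate pairs. For fixed $t\in\R$ put
$$\Phi=e^{itF},\qquad Z_n(t)=\E\Phi,\qquad V=\sum_{j,l}s_js_lC(z_l,z_j).$$
Both $F$ and $F^\al$ are real, so Taylor's formula and \eqref{inc} give
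$$\Phi-\Phi^\al=-it\,\Phi^\al\tau_\al\sum_js_j(h_\al\ep_\al)'(z_j)+\OO(n^{-2}).$$
Note that $\E X_\al\Phi^\al=0$. Multiply the last display by \eqref{X} and average first over $Y_\al$, using \eqref{eps}:
$$\E X_\al(z)\Phi=\frac{it}{n^2}\,\tau_\al^2h_\al(z)^2\sum_js_j\,\E\Big[\Phi^\al\,\partial_\zeta\big(h_\al(\zeta)Q^\al(z,\zeta)\big)\big|_{\zeta=z_j}\Big]+\OO(n^{-3}).$$
At a cost of $o(n^{-2})$ we may replace $Q^\al$ by $K$, by Lemma \ref{cov}, and then $\E\Phi^\al$ by $Z_n(t)$. Summing over $\al$ and using \eqref{lin}, Lemma \ref{iso}(iii) and \eqref{CK}, we find
$$\E\gamma_n^\circ(z)\Phi=itZ_n(t)\sum_js_jC(z,z_j)+o(1).$$
Consequently,
$$Z_n'(t)=i\,\E F\Phi=-tVZ_n(t)+o(1).$$
Thus the derivative of $e^{Vt^2/2}Z_n(t)$ tends to zero at each $t$. It is bounded on bounded intervals, uniformly in $n$, because $F=\OO(1)$. As $Z_n(0)=1$, we conclude that $Z_n(t)\to e^{-Vt^2/2}$.

L\'evy's continuity theorem now gives the joint Gaussian limit. Substituting $\Re\gamma_n^\circ(z)=(\gamma_n^\circ(z)+\gamma_n^\circ(\bar z))/2$ and $\Im\gamma_n^\circ(z)=(\gamma_n^\circ(z)-\gamma_n^\circ(\bar z))/(2i)$ in the formula for $V$ gives \eqref{Sigma}. The second moments converge as well, since the fourth moments are bounded by Lemma \ref{iso}(ii). \qed

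\end{document}
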